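# Limits of Plug-and-Play Mixing Ratio Control in District Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mixing connections supply the low-temperature sections of district heating networks (DHNs) with hot water in a prescribed ratio. The passivity-based framework of Strehle et al. stabilizes the flow through such a connection and leaves the ratio to a higher-level control. In this work, we study how far the framework extends to local regulation of the ratios $\alpha_i$, using its hydraulic model with one pressure holding unit. With the mixing valve alone, every smooth, finite-dimensional, nondegenerate ratio regulator is unstable in some five-node DHN. A second valve restores passivity and local stability, at a throttling loss that is optimal among passive designs. If a single grid-forming unit joins the two hydraulic layers, sufficiently slow setpoint loops are locally stable for all networks and all relative gains exactly when $\sum_i\arcsin(\alpha_i/(2+\alpha_i))\le\pi$. For several such units, we characterize the ratios for which no network has two equilibria. The best bounds on $\prod_i(1+\alpha_i)$ that guarantee these two properties are $e^{2\pi}$ and $4$, respectively.

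## I. Introduction

District heating networks (DHNs) can reuse their return water as the supply of low-temperature sections. When this water is too cold, a mixing connection adds hot water to it. For fixed inlet temperatures, the outlet temperature depends only on the *ratio* of the two flows.

Strehle et al. [1] include mixing connections in a framework based on equilibrium-independent passivity (EIP). Their decentralized controllers stabilize meshed DHNs with several distributed heat generation units (DGUs), without knowledge of the network. However, each mixing valve tracks a constant *flow* setpoint, which has to be recomputed whenever the other flow changes. For plug-and-play operation, one would prefer the valve to measure that flow and keep the ratio itself.

Related work treats the passivity of multi-producer DHNs [2], saturated valve control [3], and the monotonicity of equilibria in trees [4]. Bistability and oscillations caused by unequal viscosities are studied in [5]. To our knowledge, no network-independent stability conditions are available for ratio-controlled valves.

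The closest results come from circuit theory, since an ideal ratio controller acts like a bipolar transistor. Nielsen and Willson [6] identified the substructure that a transistor circuit needs in order to have several operating points. Nishi and Chua [7] gave exact uniqueness tests for a given circuit whose controlled sources have finite gains. We instead seek conditions on the gains alone that are exact over all DHNs, and we also treat the dynamics. Our phase condition resembles the secant criterion for cyclic systems [8], [9], but covers arbitrary meshes.

### A. Contributions

All results concern the hydraulic model of [1] with one pressure holding unit, and all stability statements are local.

Firstly, we show that [1, Theorem 1] cannot be extended to ratio regulation by any smooth, finite-dimensional, nondegenerate controller of the mixing valve, however small the ratio (Theorem 1).

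Secondly, we show that EIP ratio regulation needs a second actuator. If this is a valve, we find the least throttling loss and attain it (Theorem 2).

Thirdly, we consider slow loops around the controllers of [1]. For one grid-forming DGU between the layers, we characterize the gains that work in every DHN (Theorem 3). For identical ratios, the spread of these gains must grow exponentially with the number of connections (Corollary 1).

Fourthly, for any number of grid-forming DGUs, we characterize the ratios for which equilibria are always unique. Beyond this limit, some DHN has an equilibrium that no regulators stabilize both individually and jointly (Theorem 4).

## II. System Setup

As in [1], a DHN is a digraph whose edges are DGUs, consumers, pipes, and mixing connections. The pipes form two connected components, the *upper* (hot) and the *lower* hydraulic layer. Grid-forming DGUs regulate their pump pressure. Consumers and the remaining DGUs regulate their flow.

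The *backbone* consists of all nodes, pipes, and grid-forming DGUs. A *tie* is a grid-forming DGU that joins the two layers.

Mixing connection $i\in\mathcal M=\{1,\dots,M\}$ carries the flow $m_i$ from an upper node $c_i$ to a lower node $e_i$. The water to be heated arrives through a *reference pipe* from $b_i$ to $e_i$, with flow $x_i$.

**Assumption 1.** There is at least one tie (cf. [1, Proposition 1]) and exactly one pressure holding unit. The reference pipes are distinct.

For desired ratios $\alpha_i>0$ and $\mathcal I\subseteq\mathcal M$, we write
$$g_i=1+\alpha_i,\quad \theta_i=\frac{\alpha_i}{g_i},\quad \Gamma(\mathcal I)=\prod_{i\in\mathcal I}g_i,\quad \Gamma=\Gamma(\mathcal M),\quad A=\operatorname{diag}(\alpha_i).$$
Thus, $\theta_i$ is the share of hot water in the mixture.

## III. Hydraulic Modeling

### A. Closed-Loop Edges and Nodes

We recall the closed-loop models of [1], omitting indices. All parameters are positive. An edge with flow $q$ and source-minus-target pressure $d$ obeys
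$$J\dot q=d-\lambda(q)-u\mu(q)+p_{\rm P},\qquad \mu(q)=|q|q/C_{\rm v}^2. \tag{1}$$
The friction $\lambda$ is $C^1$ and strictly increasing, with $\lambda(0)=0$. We call it *quadratic* if it is proportional to $|q|q$. The valve term $u\mu$ and the pump pressure $p_{\rm P}$ may be absent.

A valve is either fully open, with constant $u$, or controlled by
$$u=K_{\rm P}\mu(q)(q-q^*)+r,\qquad Q\dot r=\mu(q)(q-q^*). \tag{2}$$
A pressure-controlled pump obeys
$$J_{\rm P}\dot\chi=-R_{\rm P}\chi-(p_{\rm P}-p_{\rm P}^*),\quad C_{\rm P}\dot p_{\rm P}=\chi-r-q,\quad Q\dot r=p_{\rm P}-p_{\rm P}^*. \tag{3}$$
A flow-controlled pump satisfies $Q(1+K_{\rm P})>C_{\rm P}$ and obeys
$$J_{\rm P}\dot\chi=-R_{\rm P}\chi-(1+K_{\rm P})p_{\rm P}-r,\quad C_{\rm P}\dot p_{\rm P}=\chi-q,\quad Q\dot r=q-q^*. \tag{4}$$
Each flow-controlled edge uses exactly one of (2) and (4).

At node $j$, the net inflow equals $C_j\dot p_j$, with $C_j=0$ for simple junctions. The pressure holding node instead obeys (3), with node pressure $p_{\rm P}$ and net inflow $-q$.

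**Definition 1.** An *operating point* is an equilibrium at which $\lambda'(\bar q)>0$ on all edges, and every controlled valve has positive flow and a stem strictly between its limits. It is *stable* if the Jacobian is Hurwitz, and *unstable* if the Jacobian has an eigenvalue with positive real part.

### B. Steady-State Sensitivity

Let $B$ and $N$ be the incidence matrices of the backbone and of the mixing connections, with $+1$ at targets and the row of one root node removed. Let $S$ select the reference pipes. Let $R$ be the diagonal matrix of the backbone *slopes* $R_l=\lambda_l'(\bar q_l)+\bar u_l\mu_l'(\bar q_l)$.

With all other setpoints fixed and pressures taken relative to the root, linearized steady-state deviations satisfy
$$Bq+Nm=0,\qquad Rq=-B^\top p. \tag{5}$$
Hence $x=Sq=-Tm$, where $T=SR^{-1}B^\top(BR^{-1}B^\top)^{-1}N$.

We need the following linearized counterpart of [1, Theorem 1].

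**Lemma 1.** If the mixing valves use (2) with constant setpoints, every operating point is stable. The same holds if the mixing flows are constant inputs at capacitive nodes.

*Proof:* See Appendix A. ∎

## IV. Problem Formulation and Approach

**Problem 1.** Replace the objective $\bar m_i=m_i^*$ in [1, Problem 1(h)] by $\bar m_i=\alpha_i\bar x_i$. Determine when decentralized controllers stabilize the resulting operating points in every DHN.

### A. Approach

For $\beta=\operatorname{diag}(\beta_i)$, substituting $m=\beta x$ into (5) replaces $B$ in the volume balance by $B_\beta=B+N\beta S$. With unit vectors $\mathbf 1_j$, the column of reference pipe $i$ becomes
$$(1+\beta_i)\mathbf 1_{e_i}-\mathbf 1_{b_i}-\beta_i\mathbf 1_{c_i}. \tag{6}$$
For a spanning tree $\tau$ of the backbone, define
$$D_\tau(\beta)=\det(B_\beta)_\tau\,\det B_\tau,$$
where the subscript selects columns. This does not depend on the root, because the full columns sum to zero. Moreover, $D_\tau(0)=1$. The sign of $D_\tau$ is governed by the condition
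$$\frac1{\Gamma(\mathcal I)}+\frac1{\Gamma(\mathcal M\setminus\mathcal I)}\ge1\qquad\text{for all }\mathcal I\subseteq\mathcal M. \tag{7}$$

**Lemma 2.** For any positive slopes, the following holds.

1. For complex $\beta$, we have $\det(I+\beta T)=\sum_\tau w_\tau D_\tau(\beta)$. The weights $w_\tau$ sum to one and are proportional to $\prod_{l\in\tau}R_l^{-1}$.
2. If $\tau$ contains exactly one tie, then $D_\tau(\beta)=\prod_{i\in\mathcal I(\tau)}(1+\beta_i)$. Here $\mathcal I(\tau)$ indexes the reference pipes that lie in $\tau$ and point away from that tie.
3. If the DHN has one tie, or if (7) holds, then $\det(I+\beta T)>0$ whenever $0\le\beta_i\le\alpha_i$ for all $i$.

*Proof:* See Appendix B. ∎

## V. Limits of Passivity-Based Control Design

### A. Ratio Control via the Mixing Valve

We describe the mixing edge and its controller as one system. This allows for actuator dynamics, feedforward, and pressure measurements.

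**Definition 2.** A *ratio regulator* is a finite-dimensional $C^1$ system
$$\dot\xi=f(\xi,y),\qquad y=(x,p_b,p_c,p_e),$$
whose first state is $m$, together with a steady state $(\bar\xi,\bar y)$. All steady states in a neighborhood of $(\bar\xi,\bar y)$ satisfy $m=\alpha x$. The regulator is required to be *nondegenerate*, i.e., $F=\partial_\xi f(\bar\xi,\bar y)$ is nonsingular.

**Remark 1.** Nondegeneracy excludes no design with a Hurwitz closed loop. If the full derivative of $f$ has dependent rows, so does the closed-loop Jacobian. Otherwise, the kernel of that derivative is tangent to the steady states. A null vector of $F$ then has zero $m$-component, and extends by zeros to a null vector of the closed loop.

**Theorem 1.** Fix $\alpha>0$, a reference pipe with friction $\lambda$, and a ratio regulator such that
$$\bar x>0,\quad \lambda'(\bar x)>0,\quad \bar p_b-\bar p_e=\lambda(\bar x),\quad \bar p_c>\bar p_e>0.$$
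Then this steady state is part of an unstable equilibrium of a DHN with five nodes, one DGU, one consumer, and no other mixing connection. All added edges have quadratic friction, and all added actuators use the controllers of [1].

*Proof:* See Appendix C. ∎

The network is a hydraulic version of the Hartley oscillator.

### B. Ratio Control via Two Valves

Call the mixing edge and its reference pipe a *station*. Let $d_m$ and $d_x$ be their pressure differences, and let $\Delta=d_m-d_x=p_c-p_b$. The station is EIP if it is dissipative with supply rate
$$(d_m-\bar d_m)(m-\bar m)+(d_x-\bar d_x)(x-\bar x) \tag{8}$$
for each of its steady states.

Suppose the reference pipe also has a valve. Absorb the fully open valve losses into the friction terms, and write the additional losses as $a_m|m|m$ and $a_x|x|x$. For $0\le r\le r_{\max}$, assign
$$a_m=r/\alpha^3,\qquad a_x=r_{\max}-r,\qquad 3Q\dot r=|m/\alpha|^3-|x|^3. \tag{9}$$
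This is a saddle-point flow in the sense of [10].

**Theorem 2.**

1. Let $U$ be an open interval and $\Delta_-<\Delta_+$. Suppose an EIP station has a steady state with $m=\alpha x$ for each $(x,\Delta)\in U\times[\Delta_-,\Delta_+]$, with $d_x$ continuous in $(x,\Delta)$. Then
$$d_x(x,\Delta)=d_x(x,\Delta_+)+\theta(\Delta_+-\Delta). \tag{10}$$
Hence, the reference pipe must be actuated. If its actuator is a valve, the additional loss is at least $\theta(\Delta_+-\Delta)$.
2. The station (9) is EIP on $0\le r\le r_{\max}$. For each $x>0$, it attains this loss, with $\Delta_+$ the largest value of $\Delta$ that it regulates at that flow. If each mixing connection uses either (9) or (2), every operating point of every DHN is stable.

*Proof:* See Appendix D. ∎

## VI. Stability Analysis of Slow Setpoint Loops

Without a second valve, Theorem 1 forces the design to depend on the network. A mild form of dependence is to keep (2) and adjust its setpoint by
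$$\dot m_i^*=\varepsilon k_i(\alpha_ix_i-m_i^*),\qquad k_i>0, \tag{11}$$
where only the common factor $\varepsilon>0$ is adapted to the network. Below, a connection is *inactive* if it uses (2) with the constant setpoint $\bar m_i$.

### A. One Tie

Define the total phase lag
$$\Phi(\omega)=\sum_{i=1}^M\left(\arctan\frac{\omega}{k_i}-\arctan\frac{\omega}{g_ik_i}\right). \tag{12}$$

**Theorem 3.** Fix the ratios and the gains $k_i$.

1. Suppose $\Phi(\omega)\le\pi$ for all $\omega>0$. In every DHN with one tie, each operating point with $\bar m=A\bar x$ is stable under (11) for all sufficiently small $\varepsilon$. This remains true if any set of connections is inactive.
2. Otherwise, some DHN with one DGU, one consumer, and quadratic friction has such an operating point that is unstable for all sufficiently small $\varepsilon$.

**Corollary 1.**

1. The condition $\Phi\le\pi$ holds for all gains if and only if
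$$\sum_{i=1}^M\arcsin\frac{\alpha_i}{2+\alpha_i}\le\pi. \tag{13}$$
This is the case if $M\le2$ or $\Gamma\le e^{2\pi}$. The constant $e^{2\pi}$ cannot be increased.
2. Gains with $\Phi\le\pi$ exist for all ratios, but they necessarily satisfy
$$\frac{\max_i g_ik_i}{\min_i k_i}\ge e^{-\pi}\sqrt\Gamma. \tag{14}$$
For identical ratios and even $M$, the value $\sqrt\Gamma$ is achievable.

*Proof of Theorem 3 and Corollary 1:* See Appendix E. ∎

### B. Several Ties

**Theorem 4.** Fix the ratios.

1. Suppose that (7) holds, or that the DHN has one tie. For given setpoints of the other subsystems, at most one steady-state vector of flows and pressures satisfies $m=Ax$. Each such operating point is stable under (11) with $k_i=\delta^i$, if first $\delta>0$ and then $\varepsilon$ are chosen sufficiently small. This remains true if any set of connections is inactive.
2. Suppose that (7) fails. Then some DHN with two ties and quadratic friction has two operating points with $m=Ax$ for the same setpoints. One of them has the following property. For every choice of ratio regulators, it is unstable either with all regulators active or with a single one active.

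*Proof:* See Appendix F. ∎

By the inequality of arithmetic and geometric means, $\Gamma\le4$ implies (7). For $M=2$, condition (7) reads $\alpha_1\alpha_2\le1$, which is the classical latching threshold of two transistors. Hence, the constant $4$ cannot be increased.

**Remark 2.** For several ties and *arbitrary* gains $k_i$, we do not know the exact stability condition. Condition (7) is necessary by Theorems 3 and 4.

The condition $\sum_i\theta_i<1$ is sufficient. Indeed, $T_{ii}\ge0$ by Lemma 2(3) for a single connection, and $|T_{ij}|\le1$ because a unit resistive flow is acyclic. An eigenvector of the reduced matrix (16) whose eigenvalue has nonnegative real part therefore satisfies $|m_i|\le\alpha_i\sum_{j\ne i}|m_j|$. Equivalently, $|m_i|\le\theta_i\sum_j|m_j|$, and summing gives a contradiction. For $M=2$, the two conditions differ only on the boundary.

## VII. Examples

Table I evaluates (13) and (7) for identical ratios.

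**Table I.** Largest admissible hot water share $\theta$, rounded.

| $M$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| One tie: stability for all gains | any | 0.928 | 0.828 | 0.667 | 0.472 |
| Several ties: uniqueness | 0.500 | 0.382 | 0.293 | 0.206 | 0.129 |

Consider mixing in equal parts. With one tie, nine sufficiently slow identical loops are always stable, whereas ten can be unstable for all small $\varepsilon$. With two ties, three connections can already produce two equilibria.

These are worst-case limits. In particular, the instability in Theorem 1 uses large inertia and elasticity, and we do not claim that it occurs for the data simulated in [1].

## VIII. Conclusion

In this work, we have shown that the plug-and-play guarantee of [1] does not extend from mixing flows to mixing ratios with the same actuators. A second valve recovers local stability at the least throttling loss compatible with EIP. Without it, slow setpoint loops obey an exact phase condition when there is one tie, and a second tie imposes an exact limit on the ratios themselves. Global stability, temperature dynamics, and the gap in Remark 2 remain open.

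## Appendix A: Proof of Lemma 1

Consider an eigenvector of the linearization with eigenvalue $s$, $\operatorname{Re}s\ge0$, together with the associated junction pressures.

*Case $s\ne0$.* Eliminating the internal states of edge $l$ gives $d_l=Z_l(s)q_l$. The impedance $Z_l$ is $J_ls+R_l$, with $R_l>0$, plus the applicable terms among
$$Z^{\rm v}=\mu(\bar q)^2\Big(K_{\rm P}+\frac1{Qs}\Big),\qquad Z^{\rm p}=\Big(C_{\rm P}s+\frac1{J_{\rm P}s+R_{\rm P}}+\frac1{Qs}\Big)^{-1},$$
$$Z^{\rm f}=\frac{J_{\rm P}s+R_{\rm P}+1/(Qs)}{C_{\rm P}s(J_{\rm P}s+R_{\rm P})+1+K_{\rm P}}.$$
No denominator vanishes, so the internal states are multiples of $q_l$.

Clearly $Z^{\rm v}$ and $Z^{\rm p}$ have positive real part. On the imaginary axis, $\operatorname{Re}Z^{\rm f}$ has the sign of $1+K_{\rm P}-C_{\rm P}/Q>0$. Also, $Z^{\rm f}$ vanishes at infinity, and its simple pole at zero has positive residue. Hence $\operatorname{Re}Z^{\rm f}\ge0$ by the minimum principle.

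The net inflow at node $j$ is $Y_jp_j$, with $Y_j=C_js$ or $Y_j=1/Z^{\rm p}$. Since the interconnection preserves power,
$$\sum_l\operatorname{Re}Z_l\,|q_l|^2+\sum_j\operatorname{Re}Y_j\,|p_j|^2=0. \tag{15}$$
Thus, all flows and the holding pressure vanish. Then every $d_l$ vanishes, and so do all pressures and internal states.

*Case $s=0$.* The integrators force the controlled flows, the controlled pump pressures, and the holding pressure to vanish. The volume balance holds at every node other than the holding node, hence also there. So (5) holds with $m=0$, and all flows and pressures vanish. Equations (1)–(4) then force the remaining states to vanish, because $\mu(\bar q)\neq0$ at controlled valves.

In both cases the eigenvector is zero, a contradiction. The argument is unchanged if the mixing edges are deleted from the linearization. ∎

## Appendix B: Proof of Lemma 2

(1) Sylvester's determinant identity gives
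$$\det(B_\beta R^{-1}B^\top)=\det(BR^{-1}B^\top)\det(I+\beta T).$$
Expand the first two determinants by the Cauchy–Binet formula. Here $\det B_\tau=\pm1$ for spanning trees, and all other maximal minors of $B$ vanish.

(2) Take the lower end of the tie as the root. The columns of the tie and of the upper edges vanish in the lower rows and do not depend on $\beta$. The matrix is therefore block triangular, and only its lower diagonal block matters.

Pair each non-root lower node with the edge to its parent, and order the nodes by depth. The lower block becomes triangular. By (6), a diagonal entry changes only if reference pipe $i$ is the parent edge of $e_i$. It then changes from $1$ to $1+\beta_i$.

(3) For one tie, the claim follows from (1) and (2). Now assume (7), and suppose that $D_\tau(\beta)=0$ with $0\le\beta_i<\alpha_i$ for all $i$.

A left null vector, extended by zero at the root, is a nonconstant real function $z$ on the nodes. On each reference pipe in $\tau$, it satisfies
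$$(1+\beta_i)z_{e_i}=z_{b_i}+\beta_iz_{c_i},$$
and it is constant across every other edge of $\tau$. These relations are invariant under affine maps of $z$, so we may assume $\min z=0$ and $\max z=1$.

Walk in $\tau$ from a minimum to a maximum. Let $\Gamma_{\rm f}$ and $\Gamma_{\rm b}$ be the products of $1+\beta_i$ over the reference pipes crossed so far forwards and backwards, respectively. We claim that the current value satisfies
$$z\le\Gamma_{\rm b}(1-1/\Gamma_{\rm f}).$$
This holds at the start. Put $\gamma=1+\beta_i$. A backward step gives $z'\le\gamma z$, since $z_{c_i}\ge0$, and so preserves the claim. A forward step gives, since $z_{c_i}\le1\le\Gamma_{\rm b}$,
$$z'\le1-\frac1\gamma+\frac z\gamma\le\Gamma_{\rm b}\Big(1-\frac1{\gamma\Gamma_{\rm f}}\Big).$$

At the maximum, we obtain $1/\Gamma_{\rm f}+1/\Gamma_{\rm b}\le1$. The two index sets are disjoint, and this inequality shows that both are nonempty. Replacing $\beta_i$ by $\alpha_i$ and extending the sets to a partition contradicts (7).

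By continuity from $\beta=0$, every $D_\tau$ is therefore nonnegative on the closed box. Each layer is connected, so some spanning tree has exactly one tie. Its term is positive by (2). ∎

## Appendix C: Proof of Theorem 1

We use the following two-time-scale result [11, Ch. 2]. If $A_{22}$ is nonsingular, then, as $\varepsilon\to0$, the eigenvalues of
$$\begin{bmatrix}\varepsilon A_{11}&\varepsilon A_{12}\\A_{21}&A_{22}\end{bmatrix}$$
form two groups. One group converges to the eigenvalues of $A_{22}$. The other, divided by $\varepsilon$, converges to those of the *reduced matrix* $A_{11}-A_{12}A_{22}^{-1}A_{21}$.

In all our constructions, every node except the holding node is capacitive. A valve with positive flow and positive pressure drop is given an interior stem position by the choice of $C_{\rm v}$.

*The network.* Add to $b,c,e$ a node $n$ and a holding node $o$. Add a tie $o\to c$, a consumer $c\to b$ with a booster pump, and pipes $e\to n$, $b\to n$, and $n\to o$. Denote the flows in the last two pipes by $w_1,w_2$ and their slopes by $R_1,R_2$.

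Fix $0<\bar p_o<\bar p_n<\bar p_e$. For any $\bar w_1>0$, let the consumer setpoint be $\bar x+\bar w_1$, so that $\bar w_2=\bar w_1+g\bar x$. Choose the quadratic friction coefficients and the pump setpoints to produce the prescribed pressures. Then
$$R_1=2(\bar p_b-\bar p_n)/\bar w_1,\qquad R_2=2(\bar p_n-\bar p_o)/\bar w_2,$$
and both tend to zero as $\bar w_1\to\infty$. The slopes $R_{be}$ and $R_{en}$ of the other two pipes do not depend on $\bar w_1$. Put $R_0=R_{be}+gR_{en}$.

Give node $b$ the capacitance $1/\varepsilon$, and give the last two pipes the inertias $J_1/\varepsilon$ and $J_2/\varepsilon$, where $J_1<\alpha J_2$. The equilibrium does not depend on $\varepsilon$.

*The reduced system.* Fix the slow deviations $p_b,w_1,w_2$, and set all other derivatives in the linearization to zero. The consumer flow and $p_o$ vanish. Definition 2 and the implicit function theorem give $m=\alpha x$. The balances at $e$ and $n$ and the pipe equations give
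$$gx=w_2-w_1,\qquad p_n=p_b-R_0x.$$
The tie carries $m$, which determines $p_c$. The internal states are then determined uniquely, since $F$ is nonsingular. Thus $A_{22}$ is nonsingular, and the reduced system is
$$\dot p_b=-x-w_1,\quad J_1\dot w_1=R_0x-R_1w_1,\quad J_2\dot w_2=p_b-R_0x-R_2w_2.$$

For $R_1=R_2=0$, its characteristic polynomial is proportional to
$$gJ_1J_2s^3+R_0(J_1+J_2)s^2+J_1s+R_0.$$
Since $J_1+J_2<gJ_2$, Routh's criterion gives two roots with positive real part. They persist for large $\bar w_1$. Choosing $\varepsilon$ small afterwards proves the claim. ∎

## Appendix D: Proof of Theorem 2

(1) Evaluate the dissipation inequality of one steady state along another. This shows that (8) is nonnegative for any two steady states, which is the usual monotonicity consequence of EIP [12]. With $h=\alpha d_m+d_x=gd_x+\alpha\Delta$, it reads
$$(x-x')\big(h(x,\Delta)-h(x',\Delta')\big)\ge0.$$
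Letting $x'\to x$ from both sides shows that $h$ does not depend on $\Delta$. This is (10). An unactuated pipe has $d_x=\lambda(x)$, which contradicts (10). For a valve, $d_x(x,\Delta_+)$ is at least the fully open loss.

(2) *Passivity.* Put $v=(m,x)$ and
$$W(v,r)=\tfrac13\big(r|m/\alpha|^3+(r_{\max}-r)|x|^3\big).$$
The additional losses are $\nabla_vW$, and $Q\dot r=\partial_rW$. The function $W$ is convex in $v$ and affine in $r$, and $\partial_rW=0$ at steady states. Therefore,
$$\begin{aligned}(v-\bar v)^\top\big(\nabla_vW(v,r)-\nabla_vW(\bar v,\bar r)\big)&\ge W(v,r)-W(\bar v,r)+W(\bar v,\bar r)-W(v,\bar r)\\&=Q(r-\bar r)\dot r.\end{aligned}$$
Since friction is monotone, the derivative of
$$\tfrac12\big(J_m(m-\bar m)^2+J_x(x-\bar x)^2+Q(r-\bar r)^2\big)$$
is at most (8).

*Loss.* In steady state with $x,m>0$, the additional losses are $rx^2/\alpha$ and $(r_{\max}-r)x^2$. Hence $\Delta_+-\Delta=(r_{\max}-r)x^2/\theta$, which gives equality in the bound.

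*Stability.* We follow Appendix A. Linearizing (9) gives $Qsr=\bar x^2(m/\alpha-x)$. Besides positive slopes, it adds $\bar x^2r/\alpha$ to $d_m$ and $-\bar x^2r$ to $d_x$. The station thus adds the nonnegative term $Q|r|^2\operatorname{Re}s$ to (15). For $s\neq0$, all flows vanish, so $r=0$, and the argument ends as before.

For $s=0$, the power balance reduces to $\sum_lR_l|q_l|^2=0$, so again all flows vanish. Each station using (9) then satisfies $\alpha d_m+d_x=0$, and $d_l=0$ on all other backbone edges. By (6), this says $B_\beta^\top p=0$, with $\beta_i=\alpha_i$ at these stations and $\beta_i=0$ elsewhere. Lemma 2(2) shows that $B_\beta$ has full row rank. Hence all pressures equal the holding pressure, which is zero. Then $r$ and all remaining states vanish. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

By Lemma 1 and the two-time-scale result, it suffices to study the reduced matrix
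$$-\operatorname{diag}(k_i)(I+AT). \tag{16}$$
Put
$$\beta_i(s)=\frac{\alpha_ik_i}{s+k_i},\qquad G_i(s)=1+\beta_i(s)=\frac{s+g_ik_i}{s+k_i}.$$
By Lemma 2, a point $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of (16) exactly when
$$\det(I+\beta(s)T)=\sum_\tau w_\tau\prod_{i\in\mathcal I(\tau)}G_i(s)=0. \tag{17}$$
On the closed first quadrant, define $\varphi(s)=-\sum_i\arg G_i(s)$. This function is harmonic, vanishes on the real axis and at infinity, and satisfies $\varphi(\mathrm j\omega)=\Phi(\omega)$.

*Theorem 3(1).* For real $s\ge0$, every term in (17) is positive. By conjugation, it remains to treat $\operatorname{Im}s>0$. There, $-\pi/2<\arg G_i<0$, and $\varphi\le\pi$ by the maximum principle.

All terms in (17) thus have arguments in $[-\pi,0]$. The argument is strictly inside this interval unless $\mathcal I(\tau)$ is $\emptyset$ or $\mathcal M$. So the sum can vanish only if these are the only two sets that occur, both do occur, and $\varphi(s)=\pi$. The last equality requires $M\ge3$.

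To exclude this case, take $\tau$ with $\mathcal I(\tau)=\mathcal M$, and choose $i$ such that $e_i$ is farthest from the tie in $\tau$. Reference pipe $i$ is not a bridge of the backbone, since otherwise $i$ would belong to every $\mathcal I(\tau')$. Remove this pipe and reconnect the subtree below $e_i$ by another edge. That subtree contains no other $e_j$. The new tree therefore has the index set $\mathcal M\setminus\{i\}$, a contradiction.

Inactive connections are ordinary flow-controlled edges, and omitting them only decreases $\Phi$.

*Theorem 3(2).* By continuity, some $s_0$ in the open first quadrant has $\varphi(s_0)=\pi$. Thus $\prod_iG_i(s_0)=-\rho$ for some $\rho>0$.

Take a holding node $o$, a tie $o\to c$, and a consumer $c\to e_0$. Add reference pipes $e_{i-1}\to e_i$, mixing connections $c\to e_i$, and return pipes $e_M\to o$ and $e_0\to o$.

Set $\bar x_1=1$, which fixes all flows along the chain. Choose quadratic friction such that the first reference pipe has slope $\rho$, the other reference pipes have slope $\eta>0$, and $e_M\to o$ has slope $1$. Let $P$ be the resulting pressure drop from $e_0$ to $o$. Give the pipe $e_0\to o$ the drop $P$ at the flow $2P/\eta$, so that its slope is $\eta$. The consumer setpoint $1+2P/\eta$ and a sufficiently large pump pressure yield an operating point.

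Consider the deviations $x_1=1$, $x_{i+1}=G_ix_i$, and $m_i=\beta_ix_i$, with deviation $-1$ in $e_0\to o$. They extend to a solution of the volume balance. The pressure drops around the only backbone cycle sum to zero exactly when
$$\rho+\eta+\eta\sum_{j=1}^{M-1}\prod_{i\le j}G_i(s)+\prod_{i=1}^MG_i(s)=0.$$
For $\eta=0$, this nonconstant analytic function vanishes at $s_0$. By Rouché's theorem, it has a zero with positive real part for small $\eta>0$. At that zero, $(I+\beta T)m=0$ with $m\ne0$, so (17) holds.

*Corollary 1(1).* The $i$th term of (12) equals
$$\int_{k_i}^{g_ik_i}\frac{\omega\,dt}{\omega^2+t^2}. \tag{18}$$
Its maximum is $\arcsin\frac{g_i-1}{g_i+1}<\pi/2$, attained at $\omega=k_i\sqrt{g_i}$. The choice $k_i=g_i^{-1/2}$ aligns all maxima, which proves (13).

Since $\omega/(\omega^2+t^2)\le1/(2t)$, we have $\Phi\le\frac12\ln\Gamma$. For $g_i=\Gamma^{1/M}$, the sum in (13) tends to $\frac12\ln\Gamma$ as $M\to\infty$. Hence $e^{2\pi}$ is optimal.

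*Corollary 1(2).* For $k_{i+1}=g_ik_i$, the sum (12) telescopes and is less than $\pi/2$.

Now assume $\Phi\le\pi$, and put $a=\min_ik_i$ and $b=\max_ig_ik_i$. Integrating (18) gives Bode's phase-area formula [13],
$$\int_0^\infty\Phi(\omega)\frac{d\omega}\omega=\frac\pi2\ln\Gamma.$$
Comparing the integrands in (18) for $a\le t\le b$ gives
$$\Phi(\omega)\le\frac{2a\omega}{a^2+\omega^2}\Phi(a)\quad(\omega\le a),\qquad \Phi(\omega)\le\frac{2b\omega}{b^2+\omega^2}\Phi(b)\quad(\omega\ge b).$$
Each tail thus contributes at most $\pi^2/2$. Hence $\frac\pi2\ln\Gamma\le\pi^2+\pi\ln(b/a)$, which is (14).

For identical ratios and even $M$, take $k_{2l-1}=k_{2l}=g^{l-1}$. Then (12) consists of two telescoping sums, so $\Phi<\pi$, and $b/a=\sqrt\Gamma$. ∎

## Appendix F: Proof of Theorem 4

(1) *Uniqueness.* The difference of two steady states satisfies (5) with positive secant slopes. Where the two flows agree, any positive slope may be used. The difference also satisfies $m=Ax$, so $(I+AT)m=0$. By Lemma 2(3), the flows agree. The holding unit then fixes all pressures.

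*Stability.* We use the argument of Fisher and Fuller [14]. Let $i_1<\dots<i_n$ be the active connections. The leading minors $P_1,\dots,P_n$ of the corresponding principal submatrix of $I+AT$ are positive by Lemma 2(3). Put $P_0=1$.

In the reduced characteristic polynomial, the coefficient of $s^{n-l}$ is $k_{i_1}\cdots k_{i_l}(P_l+O(\delta))$. Substitute $s=k_{i_l}\sigma$ and divide by $k_{i_1}\cdots k_{i_l}k_{i_l}^{n-l}$. As $\delta\to0$, the polynomial tends to $\sigma^{n-l}(P_{l-1}\sigma+P_l)$. The $n$ eigenvalues are therefore
$$-k_{i_l}\big(P_l/P_{l-1}+o(1)\big),\qquad l=1,\dots,n.$$
There are finitely many active sets, so common values of $\delta$ and $\varepsilon$ exist.

(2) *The network.* Take a partition $\mathcal I_1,\mathcal I_2$ that violates (7). Both sets are nonempty. Put $\Gamma_a=\Gamma(\mathcal I_a)$ and
$$\kappa=1-1/\Gamma_1-1/\Gamma_2>0.$$
For $a=1,2$, take a tie $o_a\to h_a$. From $o_a$, lay the reference pipes of $\mathcal I_a$ in series, followed by one pipe to a common node $n$. Add a consumer $n\to o_a$ with a booster pump. The connections in $\mathcal I_1$ draw from $h_2$, and those in $\mathcal I_2$ draw from $h_1$. Finally, add a pipe $h_1\to h_2$, and hold the pressure at $o_1$. This cross-coupling is the hydraulic form of the feedback structure in [6].

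For small $\bar w>0$, give the two consumers the setpoints $\Gamma_2+\bar w$ and $\Gamma_1-\bar w$, respectively. For every $\sigma$, the following flows satisfy all volume balances with $m=Ax$:

| Edge | Flow |
|---|---|
| First pipe of chain 1 | $1+\sigma/\Gamma_1$ |
| First pipe of chain 2 | $1-\sigma/\Gamma_2$ |
| Tie 1 | $\Gamma_2-1+\bar w-\sigma/\Gamma_1$ |
| Tie 2 | $\Gamma_1-1-\bar w+\sigma/\Gamma_2$ |
| $h_1\to h_2$ | $\bar w+\kappa\sigma$ |

All flows are positive near $\sigma=0$.

*Two operating points.* The backbone is a single cycle, which we orient along $o_1,n,o_2,h_2,h_1$. Let $\nu_l$ be the derivative in $\sigma$ of the flow in edge $l$, measured along this orientation. It equals $-\kappa$ on the upper pipe and is positive on all other edges.

Let $\rho$ be the quadratic friction coefficient of the upper pipe, and fix all other backbone coefficients. Near $\sigma=0$, the oriented sum of the losses is
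$$\Psi(\sigma)=E(\sigma)-\rho(\bar w+\kappa\sigma)^2,\qquad \Psi'=\sum_lR_l\nu_l.$$
Here $E$ is a polynomial of degree at most two. Its second derivative does not depend on $\bar w$, and $E'(0)$ stays above a positive constant as $\bar w\to0$.

Choose $\rho=E'(0)/(2\kappa\bar w)$. For small $\bar w$, the function $\Psi$ is then a strictly concave parabola with its vertex at zero. Fix a small $\sigma_0>0$, and let the pump setpoint of tie 2 minus that of tie 1 equal $\Psi(\sigma_0)=\Psi(-\sigma_0)$. Both $\sigma=\pm\sigma_0$ then satisfy the pressure balance. Sufficiently large tie and booster pressures leave a positive drop at every valve. For small $\sigma_0$, the same valve sizes give interior stem positions at both points.

*Sign of the determinant.* Let $\tau_l$ be the tree that omits edge $l$. Its weight is $R_l/\sum_jR_j$. By Lemma 2(2), $B_A$ has full row rank, so its kernel is spanned by the derivative of the flows in $\sigma$. The kernel of $B$ is spanned by the cycle vector. Cramer's rule for these two kernels gives $D_{\tau_l}(A)=\zeta\nu_l$ for some constant $\zeta$.

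Omitting a tie leaves a tree with one tie, so $\zeta>0$ by Lemma 2(2). At $\sigma_0$, we obtain
$$\det(I+AT)=\frac{\zeta\,\Psi'(\sigma_0)}{\sum_lR_l}<0. \tag{19}$$

*Instability for all regulators.* We use the determinant test for integrity from [15]. Let $A_0$ be the Jacobian of the DHN with the mixing flows as inputs. It is Hurwitz by Lemma 1.

For fixed inputs, an inactive mixing edge has a Hurwitz Jacobian $F_i^0$, and its linearized steady-state flow is zero. An active edge has Jacobian $F_i$ and linearized steady-state flow $\alpha_ix_i$. By Schur complements, the closed-loop Jacobian $\mathcal A_{\mathcal I}$ for the active set $\mathcal I$ satisfies
$$\det(-\mathcal A_{\mathcal I})=\det(-A_0)\,\det(I+\beta T)\prod_{i\in\mathcal I}\det(-F_i)\prod_{i\notin\mathcal I}\det(-F_i^0),$$
where $\beta_i=\alpha_i$ on $\mathcal I$ and $\beta_i=0$ elsewhere. A negative value implies a positive real eigenvalue.

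A single ratio always satisfies (7), so $\det(I+\beta T)>0$ for $\mathcal I=\{i\}$. If $\det(-F_i)<0$ for some $i$, the operating point is therefore unstable with only regulator $i$ active. Otherwise, all $\det(-F_i)$ are positive, and by (19) it is unstable with all regulators active. ∎
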